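\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\sm}[1]{\langle #1\rangle}

\title{Estimation-Free Sampling: Convergence from Taylor's Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimation-free sampling, due to Daneshmand and Soleymani, lets training points interact and then carries a fresh point backward through their force field. Their main theorem says that the output follows the data distribution in the limit of many points. \emph{How much analysis does this theorem need?} We give a \textbf{self-contained proof} from Taylor's formula, Liouville's volume formula and Gr\"onwall's inequality, \textbf{with no imported mean-field theorem, commutator estimate or Fourier transform}. It covers i.i.d.\ training data in every dimension $d\ge2$, and the densities need only be bounded. For deterministic data we also require the initial energies to converge. The printed statement omits this condition, and a separate construction shows that without it the statement is false for every $d\ge3$.
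\end{abstract}

\section{Introduction}
Why should a new point, run backward through the field of $n$ training points, end up distributed like the data? Daneshmand and Soleymani~\cite[Theorem~5]{DS} assert that it does as $n\to\infty$, when the repulsion is the Coulomb force. Their argument starts from Serfaty's mean-field theorem~\cite{Serfaty}, whose core is a commutator estimate for a renormalized energy. It then adds a Fourier identity, a Lipschitz estimate for the limiting field, and a stability lemma for ODEs.

We replace this chain, including the mean-field theorem, by two elementary observations. (1) The Taylor remainder of the potential, taken between a pair of particles and a pair of limiting trajectories, controls its own growth. Hence the particles follow the limiting flow. (2) The backward flow expands volume, and each particle absorbs volume at rate $O(1/n)$. Hence the new point feels only the \emph{average} error of the field, which is small by (1).

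One correction is unavoidable. The statement in~\cite{DS} asks only that the initial empirical measures converge in Wasserstein distance, while the theorem of~\cite{Serfaty} that it invokes also needs their energies to converge. This is automatic for the i.i.d.\ samples on which the method is run, and there we add no hypothesis. For arbitrary deterministic points we restore the condition and prove that it cannot be dropped.

\section{Method}\label{sec:method}
Fix $d\ge2$, $s=d-2$ and a time $T>0$. The interaction potential is
\[
W(z)=\tfrac12|z|^2+g(|z|),\qquad g(r)=\begin{cases}r^{-s}/s& d\ge3,\\ -\log r& d=2.\end{cases}
\]
Thus $\nabla W(z)=z-z/|z|^d$. We set $\nabla W(0)=0$, so that no point acts on itself. For particles $x_1(t),\dots,x_n(t)$, define
\[
\mu_t^{(n)}=\frac1n\sum_i\delta_{x_i(t)},\qquad v_t^{(n)}=-\nabla W*\mu_t^{(n)},\qquad E_n(t)=\frac1{n^2}\sum_{i\ne j}W(x_i(t)-x_j(t)).
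\]
At the population level, the energy is $E(\mu)=\iint W(x-y)\,d\mu(x)\,d\mu(y)$, and the data distribution $\mu_0$ evolves by
\begin{equation}\label{eq:pde}
\partial_t\mu_t+\operatorname{div}(\mu_tv_t)=0,\qquad v_t=-\nabla W*\mu_t.
\end{equation}
The theorem concerns the following continuous-time form of \textbf{estimation-free sampling (EFS)}.

\emph{(1) Forward optimization:} Starting from distinct points, solve $\dot x_i=v_t^{(n)}(x_i)$. The center of mass is constant and $E_n$ is nonincreasing. Since $W\ge0$ tends to infinity at $0$ and at $\infty$, the solution is global and has no collisions.

\emph{(2) Augmentation:} Draw $y_T^{(n)}\sim\mu_T$, independently of the training points.

\emph{(3) Backward optimization:} Solve
\begin{equation}\label{eq:back}
\dot y_t^{(n)}=v_t^{(n)}\big(y_t^{(n)}\big)
\end{equation}
from $t=T$ down to $t=0$, and output $y_0^{(n)}$. We usually drop the superscript on $y$.

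Reversing time turns repulsion into attraction, so $y_t$ can hit a particle. For fixed $n$ and small $w=y_t-x_i(t)\neq0$, uniformly in $t\le T$,
\begin{equation}\label{eq:local}
\dot w=\frac{w}{n|w|^d}+O(|w|),\qquad\text{and hence}\qquad 0<|\dot w|\le2\frac{d}{dt}|w|.
\end{equation}
As $t$ decreases, a point near $x_i$ therefore falls toward it along a path of finite length and cannot leave it. Away from the particles the field is smooth and grows linearly. So \eqref{eq:back} has exactly one absolutely continuous solution: once it hits $x_i$, it equals $x_i(t)$ at all smaller $t$. We call the point \emph{free} until such a hit and \emph{captured} from then on.

\section{Theory}
We call a weakly continuous curve of probability measures $(\mu_t)_{t\le T}$ solving \eqref{eq:pde} in distributions \emph{regular} if its densities are bounded by a constant $M$ and its second moments are bounded. Regularity is not defined in~\cite{DS}. The theorem invoked there assumes a bounded density and, in addition, a Lipschitz field~\cite[(1.17)]{Serfaty}. We do not need the latter. Our condition on the initial points is
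\begin{equation}\label{eq:H}
\mathcal W_2(\mu_0^{(n)},\mu_0)\to0,\qquad \limsup_{n\to\infty}E_n(0)\le E(\mu_0),
\end{equation}
where $\mathcal W_p$ is the Wasserstein-$p$ distance.

\subsection{Forward Transport along Characteristics}
For a regular solution, $|v_t(x)|\le|x|+C$. The superposition principle~\cite[Theorem~8.2.1]{AGS} states that any weakly continuous solution of a continuity equation with $\int_0^T\!\int|v_t|^2d\mu_t\,dt<\infty$ is represented by a random absolutely continuous path $Y$:
\[
\dot Y_t=v_t(Y_t)\ \text{ for a.e. }t,\qquad Y_t\sim\mu_t\ \text{ for every }t.
\]
Choose a uniformly distributed index $I$, jointly with $Y$, so that $(x_I(0),Y_0)$ is a $\mathcal W_2$-optimal coupling. Put $X_t=x_I(t)$.

\begin{theorem}\label{thm:forward}
If $(\mu_t)$ is regular and \eqref{eq:H} holds, then
\[
\sup_{t\le T}\E|X_t-Y_t|^2+\int_0^T\E|\dot X_t-v_t(X_t)|^2\,dt\longrightarrow0 .
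\]
\end{theorem}

Results of this kind are known~\cite{Serfaty,JQWZ}. Our contribution here is the short proof in Appendix~\ref{app:forward}.

\subsection{Backward Transport to the Data Distribution}
We can now state the main theorem of~\cite{DS}.

\begin{theorem}\label{thm:backward}
Let $d\ge2$ and $s=d-2$, let $(\mu_t)_{t\le T}$ be regular, and let $y_T^{(n)}\sim\mu_T$.
\begin{itemize}
\item[(a)] If \eqref{eq:H} holds, the law of $y_0^{(n)}$ converges to $\mu_0$ in $\mathcal W_1$, and hence weakly.
\item[(b)] If the training points are the first $n$ terms of an i.i.d.\ sequence with law $\mu_0$, then \eqref{eq:H} holds almost surely. So the law of $y_0^{(n)}$ given the training points converges weakly to $\mu_0$ almost surely, and its unconditional law converges too.
\end{itemize}
\end{theorem}

The proof takes up Appendices~\ref{app:prelim} and~\ref{app:main}. Appendix~C of~\cite{DS} treats $s>0$, that is, $d\ge3$. Throughout that range, the first half of \eqref{eq:H} alone is not enough, however smooth the solution is.

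\begin{proposition}\label{prop:counter}
Let $d\ge3$, let $(\mu_t)_{t\le T}$ be any regular solution, and let $m$ be the mean of $\mu_0$. Along a sequence $n\to\infty$, there are distinct initial points with $\mathcal W_2(\mu_0^{(n)},\mu_0)\to0$ for which $y_0^{(n)}$ converges in law to $m+e^T(Y_T-m)$. The law of this limit is not $\mu_0$.
\end{proposition}

For example, the uniform distribution on the unit ball is stationary, yet the output can be asymptotically uniform on the ball of radius $e^T$. The construction is in Appendix~\ref{app:counter}. It plays no part in the proof of Theorem~\ref{thm:backward}.

\section{Related works}
\paragraph{Estimation-free sampling.}
The method, the theorem, and the plan of comparing \eqref{eq:back} with a characteristic of \eqref{eq:pde} are from~\cite{DS}. We know of no other proof; the later paper~\cite{AJGD} studies how transformers simulate a discretization. The argument in~\cite{DS} measures $v_t^{(n)}-v_t$ in $L^2(\R^d)$, and its Lemma~7 passes from that norm to the supremum norm. Both norms are infinite, because $|z|^{1-d}$ is not square integrable at the origin. We measure the error in $L^1$ of the law of the new point, and use no result of~\cite{DS}.

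\paragraph{Modulated energy.}
Building on Duerinckx~\cite{Duerinckx}, Serfaty~\cite{Serfaty} proved the Coulomb mean-field limit for Lipschitz limiting fields and well-prepared energies. The work closest to Theorem~\ref{thm:forward} is that of Jiang, Qiao, Wu and Zhang~\cite{JQWZ}. For pure repulsion and bounded densities, they control the transport cost and the mean-square force error, with rates. Their scheme also adds a transport cost to an energy, smooths the field, and absorbs errors in the dissipation. It relies on the lower bound and the sharp commutator estimate for the modulated energy. We use a different functional, for which both are replaced by the pointwise Lemma~\ref{lem:taylor}. Nguyen and Serfaty~\cite{NS} treat more general forces by a multiscale method, which for Coulomb forces in $d\ge3$ needs separated points and a short time.

\paragraph{Classical ingredients.}
Coupling particles to characteristics goes back to Dobrushin~\cite{Dobrushin}, and Hauray~\cite{Hauray} separates near and far pairs for forces milder than Coulomb. Subtracting the linear part of an energy is the relative entropy idea of Dafermos~\cite{Dafermos}. Handling a logarithmic loss on successive short intervals follows Yudovich~\cite{Yudovich}. Lemma~\ref{lem:volume} adapts to moving charges the equal-volume argument for gradient-flow and gravitational allocation~\cite{NSV,CPPR}, a construction proposed by Sodin and Tsirelson.

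\section{Future works}
\paragraph{Novelty of samples.}
A captured point ends exactly at a training point. If $\mu_0$ is uniform on the unit ball, Lemma~\ref{lem:volume}(i) and Theorem~\ref{thm:backward} show that the output is new with probability at most $e^{-dT}+o(1)$. The implementation in~\cite{DS} smooths $W$, and it would be useful to know how much smoothing prevents this memorization.

\paragraph{The planar case.}
Proposition~\ref{prop:counter} needs $d\ge3$. We do not decide whether the energy condition in Theorem~\ref{thm:backward}(a) can be dropped when $d=2$.

\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Preliminaries}\label{app:prelim}
\paragraph{Notations.}
Let $0<\eps<1/e$ and $\ell=\log(1/\eps)>1$. Constants may depend on $d$, $T$, $M$ and the bound on second moments, but never on $n$ or $\eps$. We always let $n\to\infty$ first and $\eps\to0$ second.

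\paragraph{Smoothing.}
Fix a smooth even function $\theta$ on $\R^d$ with $\max(1,|z|)\le\theta(z)\le\max(2,|z|)$. Put
\[
\sm z=\eps\,\theta(z/\eps),\qquad g_\eps(z)=g(\sm z),\qquad W_\eps(z)=\tfrac12|z|^2+g_\eps(z).
\]
Then $W_\eps=W$ for $|z|\ge2\eps$, and scaling gives
\begin{equation}\label{eq:scale}
|\nabla^kg_\eps(z)|\le C\sm z^{2-d-k}\quad(k=1,2,3),\qquad \int|W-W_\eps|\,dz\le C\eps^2,\qquad\int|\nabla W-\nabla W_\eps|\,dz\le C\eps.
\end{equation}
Let $\rho$ be a measure of mass at most $1$ and density at most $M$. For all $x,x'\in\R^d$,
\begin{align}
\int\sm{z-x}^{-d}\,d\rho(z)&\le1+M\int_{|z|<1}\max(\eps,|z|)^{-d}\,dz\le C\ell,\label{eq:log}\\
\int|\nabla W(z-x)-\nabla W(z-x')|\,d\rho(z)&\le C(\ell|x-x'|+\eps).\label{eq:loglip}
\end{align}
For \eqref{eq:loglip}, replace $W$ by $W_\eps$ at cost $C\eps$, and integrate $\nabla^2W_\eps$ along the segment using \eqref{eq:log}. In the same way, $u_t=-\nabla W_\eps*\mu_t$ satisfies
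\begin{equation}\label{eq:u}
|\nabla u_t|\le C\ell,\qquad|u_t-v_t|\le C\eps.
\end{equation}

\paragraph{A Taylor estimate.}
The value $W(0)$ enters neither the dynamics nor $E_n$. It is convenient to set $W(0)=g(\eps)$.

\begin{lemma}\label{lem:taylor}
Let $a,b,\xi,\zeta\in\R^d$, $r=\sm b$ and $\delta\ge\max(\eps,|a-b|)$. Suppose that $|\xi|\le L|a|$, $|\zeta|\le Lr$ and $|\xi-\zeta|\le L\delta$ for some $L>0$. Define $\Phi=\delta^2(1+r^{-d})$ and
\begin{align*}
B&=W(a)-W_\eps(b)-\nabla W_\eps(b)\cdot(a-b),\\
R&=\big(\nabla W(a)-\nabla W_\eps(b)\big)\cdot\xi-\nabla^2W_\eps(b)(a-b)\cdot\zeta.
\end{align*}
Then $B\ge-C\Phi$ and $|R|\le L\,(sB+C\Phi)$.
\end{lemma}
\begin{proof}
We may take $L=1$. The quadratic part of the potential contributes $\frac12|a-b|^2$ to $B$ and $(a-b)\cdot(\xi-\zeta)$ to $R$. Both are $O(\Phi)$, so we discard them.

\emph{Far pairs: $r>3\delta$.} Here $r=|b|$, and the segment from $b$ to $a$ lies in $\{|z|\ge2r/3\}$, where $W=W_\eps$. Taylor's formula and \eqref{eq:scale} give $B=O(\delta^2r^{-d})$ and
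\begin{align*}
R&=\big(\nabla g_\eps(a)-\nabla g_\eps(b)\big)\cdot(\xi-\zeta)+\big(\nabla g_\eps(a)-\nabla g_\eps(b)-\nabla^2g_\eps(b)(a-b)\big)\cdot\zeta\\
&=O(\delta r^{-d}\cdot\delta)+O(\delta^2r^{-d-1}\cdot r)=O(\Phi).
\end{align*}

\emph{Near pairs: $r\le3\delta$.} Here $|\xi|\le|a|\le4\delta$, so every term containing a derivative of $g_\eps$ at $b$ is $O(\delta r^{1-d})=O(\Phi)$. If $a=0$, this gives $R=O(\Phi)$ and $B\ge g(\eps)-g(r)-C\Phi\ge-C\Phi$, which suffices. Otherwise,
\[
B=g(|a|)-g(r)+O(\Phi),\qquad|R|\le|a|^{-s}+O(\Phi).
\]
Since $g$ is convex, $g(|a|)-g(r)\ge-r^{1-d}|a|\ge-C\Phi$. Finally, $|a|^{-s}=s\big(g(|a|)-g(r)\big)+r^{-s}$ and $r^{-s}\le9\Phi$.
\end{proof}

\section{Proof of Theorem~\ref{thm:backward}}\label{app:main}
\paragraph{Proof sketch.}
The law of $y_t$ is at most $M\,dy+C\mu_t^{(n)}$. By Theorem~\ref{thm:forward}, the error $v_t^{(n)}-v_t$ is small on average for both the free and the captured part. So $y$ almost solves the ODE for $Y$.

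\paragraph{Reversed-time transport of volume.}
Let $\rho_t(A)=\Prob(y_t\in A\text{ and }y_t\text{ is free})$.

\begin{lemma}\label{lem:volume}
For any distinct initial points, the following hold.
\begin{itemize}
\item[(i)] The measure $\rho_t$ has density at most $Me^{-d(T-t)}$.
\item[(ii)] The probability of capture by $x_i$ at a time in $[t_1,t_2)$ is at most $M|\mathbb S^{d-1}|(t_2-t_1)/n$.
\end{itemize}
\end{lemma}
\begin{proof}
Off the particles, $\operatorname{div}v_t^{(n)}=-d$. On the open set of starting points that are still free at time $t$, the map $y_T\mapsto y_t$ is smooth and injective. By Liouville's formula its Jacobian is $e^{d(T-t)}$. This proves (i).

For (ii), fix $n$ and let $\chi_t=(1-|y_t-x_i(t)|/\eta)_+$, where $\eta$ is smaller than all distances between particles on $[0,T]$. This continuous function of $t$ changes only while $y_t$ is free and within $\eta$ of $x_i(t)$. By \eqref{eq:local} and (i),
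\[
\E[\chi_{t_1}-\chi_{t_2}]\le\frac{M(t_2-t_1)}{\eta}\int_{|w|\le\eta}\Big(\frac{|w|^{1-d}}n+O_n(\eta)\Big)dw .
\]
As $\eta\to0$, the right side tends to the stated bound. The left side tends to $\Prob(y_{t_1}=x_i(t_1))-\Prob(y_{t_2}=x_i(t_2))$, which is the probability in question.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:backward}]
\emph{Step I. The field error along $y$.} We have $v_t^{(n)}(z)-v_t(z)=\E[\nabla W(z-Y_t)-\nabla W(z-X_t)]$. So \eqref{eq:loglip} and Lemma~\ref{lem:volume}(i) give
\[
\int|v_t^{(n)}-v_t|\,d\rho_t\le C(\ell\,\E|X_t-Y_t|+\eps).
\]
The point $y_T$ is almost surely free, so $\Prob(y_t=x_i(t))\le C/n$ by Lemma~\ref{lem:volume}(ii). Adding the free and captured parts,
\[
\E|v_t^{(n)}(y_t)-v_t(y_t)|\le C\big(\ell\,\E|X_t-Y_t|+\eps+\E|\dot X_t-v_t(X_t)|\big).
\]
Since $\eps$ is arbitrary, Theorem~\ref{thm:forward} shows that $\kappa_n=\E\int_0^T|\dot y_t-v_t(y_t)|\,dt$ tends to $0$.

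\emph{Step II. Stability.} We may take $y_T=Y_T$. By \eqref{eq:u}, $|v_t(y)-v_t(y')|\le C_0(\ell|y-y'|+\eps)$. For $0\le t_1-t\le1/(2C_0)$, Gr\"onwall's inequality on each path gives
\[
\E|y_t-Y_t|\le\eps^{-1/2}\big(\E|y_{t_1}-Y_{t_1}|+\kappa_n+\eps\big).
\]
If $\E|y_{t_1}-Y_{t_1}|\to0$, then letting $n\to\infty$ and $\eps\to0$ yields $\E|y_t-Y_t|\to0$. Starting at $t_1=T$, we reach $t=0$ in finitely many steps. Since $Y_0\sim\mu_0$, this proves (a).

\emph{Step III. I.i.d.\ samples.} The points are almost surely distinct. By the strong law of large numbers, $\mu_0^{(n)}\to\mu_0$ weakly and in second moment, hence in $\mathcal W_2$. Hoeffding's strong law~\cite[Section~5.4, Theorem~A]{Serfling} says that the average of an integrable symmetric kernel over distinct pairs of an i.i.d.\ sample converges almost surely to its mean. The kernel $W(x-y)$ is integrable because $\mu_0$ has a bounded density and a finite second moment. So $E_n(0)\to E(\mu_0)$, and \eqref{eq:H} holds almost surely. Part (a) applies conditionally on the sample, and bounded convergence gives the unconditional statement.
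\end{proof}

\subsection{Proof of the Auxiliary Theorem~\ref{thm:forward}}\label{app:forward}
\begin{proof}
\emph{Step I. The functional.} Let $(X',Y')$ be an independent copy of $(X,Y)$. Suppressing $t$, put
\[
a=X-X',\quad b=Y-Y',\quad\xi=u(X)-u(X'),\quad\zeta=\dot b=v(Y)-v(Y'),
\]
and $\delta=|X-Y|+|X'-Y'|+\eps$. By \eqref{eq:u}, Lemma~\ref{lem:taylor} applies with $L=C\ell$. Let $B$, $R$, $\Phi$ be as in that lemma, and set
\[
Q=\E|X-Y|^2+\eps^2,\qquad D=\E|\dot X-u(X)|^2.
\]
We have $\delta^2\le3(|X-Y|^2+|X'-Y'|^2+\eps^2)$. By \eqref{eq:log}, the conditional mean of $\sm b^{-d}$ given either $(X,Y)$ or $(X',Y')$ is at most $C\ell$. Hence $\E\Phi\le C\ell Q$. By Lemma~\ref{lem:taylor}, we can therefore fix a constant $\Lambda>0$ such that
\begin{equation}\label{eq:Z}
Z:=\tfrac12\E B+\Lambda\ell Q\quad\text{satisfies}\quad Z\ge\ell Q\quad\text{and}\quad\E|R|\le C\ell Z.
\end{equation}

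\emph{Step II. Its derivative.} The path $a$ is one of finitely many smooth curves, each identically zero or nowhere zero. Also, $W_\eps$ has a bounded Hessian, and $|Y_t|+|\dot Y_t|\le C(1+|Y_0|)$ is square integrable. So $Z$ is absolutely continuous and we may differentiate under the expectation. The chain rule gives
\[
\dot B=G\cdot\dot a-\nabla^2W_\eps(b)(a-b)\cdot\dot b=G\cdot(\dot a-\xi)+R,\qquad G=\nabla W(a)-\nabla W_\eps(b).
\]
Here $\dot a-\xi=(\dot X-u(X))-(\dot X'-u(X'))$. Exchanging the two copies changes the sign of $G$, and $\E[G\mid X,Y]=u(Y)-\dot X$. Therefore
\[
\tfrac12\E\dot B=-\E\big[(\dot X-u(Y))\cdot(\dot X-u(X))\big]+\tfrac12\E R\le-D+C\ell\sqrt{QD}+C\ell Z.
\]
Writing $\dot X-\dot Y=(\dot X-u(X))+(u(X)-v(Y))$, we also get $\dot Q\le2\sqrt{QD}+C\ell Q$. Since $\ell^2Q\le\ell Z$, Young's inequality yields
\begin{equation}\label{eq:gronwall}
\dot Z+\tfrac12D\le C_1\ell Z.
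\end{equation}

\emph{Step III. Iteration.} Call a time $t$ \emph{good} if $\E|X_t-Y_t|^2\to0$ and $\limsup_nE_n(t)\le E(\mu_t)$. Time $0$ is good by \eqref{eq:H}. Taking the mean of each term of $B$, and using \eqref{eq:scale} and $\E|u(Y)|^2\le C$,
\begin{equation}\label{eq:EB}
\E B=E_n(t)+\frac{g(\eps)}n-E(\mu_t)+O(\eps^2)+O\big((\E|X_t-Y_t|^2)^{1/2}\big).
\end{equation}
So $\limsup_nZ(t_0)\le C\ell\eps^2$ at a good time $t_0$. Let $t_1=\min(T,t_0+1/C_1)$. On $[t_0,t_1]$, the Gr\"onwall factor in \eqref{eq:gronwall} is at most $1/\eps$, so
\[
\limsup_{n\to\infty}\Big(\sup_{[t_0,t_1]}Z+\int_{t_0}^{t_1}D\,dt\Big)\le C\ell\eps.
\]
Now $\E|X-Y|^2\le Z$ and $\E|\dot X-v(X)|^2\le2D+C\eps^2$, and the left sides do not depend on $\eps$. Letting $\eps\to0$ proves the theorem on $[t_0,t_1]$. Then \eqref{eq:EB} and $\E B\le2Z$ show that $t_1$ is good. Finitely many such intervals cover $[0,T]$.
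\end{proof}

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}
We place the particles near a finite number of parallel subspaces of codimension two, along which they escape almost at once.

\begin{proof}
\emph{Step I. Removing the attraction.} Let $m_n$ be the center of mass. We use the similarity variables $x\mapsto m_n+e^t(x-m_n)$ and $t\mapsto(e^{dt}-1)/d$; compare~\cite{BLL}. They fix the initial points and the output. They replace the field in both ODEs by $K*\mu_t^{(n)}$, where $K(z)=z/|z|^d$, and replace $T$ by $\tau=(e^{dT}-1)/d$. We keep the same letters for the new variables. Both changes are dilations, so by Lemma~\ref{lem:volume} the free density is still at most $M$, and each particle captures at rate at most $C/n$. Define
\[
U=\frac1{n^2}\sum_{i\ne j}|x_i-x_j|^{-s},\qquad V=\frac1n\sum_i|x_i|^2,\qquad H=\frac1n\sum_i|\dot x_i|^2.
\]
Symmetrizing in $i$ and $j$ gives
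\begin{equation}\label{eq:virial}
\dot U=-2sH,\qquad\dot V=U\le2\sqrt{VH}.
\end{equation}

\emph{Step II. The initial points.} Write $x=(p,q)\in\R^s\times\R^2$. Fix $\nu=\frac1J\sum_{k=1}^J\mathrm{Unif}(A_k)\otimes\delta_{c_k}$, with disjoint closed cubes $A_k\subset\R^s$ and distinct $c_k\in\R^2$. Such measures are $\mathcal W_2$-dense. Constants may now depend on $\nu$.

Divide $n=JN^s$ particles into $J$ equal groups, and write $i\sim j$ for members of the same group. In group $k$, let the $p_i(0)$ form a regular grid in $A_k$, and put $w_i=q_i-c_k$. Summing over the grids gives $U(0)\le C\log n$, whatever the $q_i(0)$ are. By \eqref{eq:virial}, $\int_0^\tau H\,dt\le C\log n$. So the continuous map $\Psi:q(0)\mapsto q(\tau)$ of $\R^{2n}$ differs from the identity by a bounded map. It is onto, since $q\mapsto c+q-\Psi(q)$ has a fixed point for every $c$ by Brouwer's theorem. Choose $q(0)$ so that
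\[
w_i(\tau)=0\quad\text{for all }i.
\]
Because $\dot q_i=\frac1n\sum_{j\ne i}(q_i-q_j)/|x_i-x_j|^d$, the maximum of the $|q_i|$ is nondecreasing. Hence $V(0)\le C$. By \eqref{eq:virial}, $UV^{s/2}$ is nonincreasing, so $\frac d{dt}V^{d/2}=\frac d2UV^{s/2}\le C\log n$. Therefore
\begin{equation}\label{eq:intU}
\int_0^\tau U\,dt\le V(\tau)\le C(\log n)^{2/d}=o(\log n).
\end{equation}

\emph{Step III. A bound on concentration.} At a fixed time, set
\[
F(\alpha,\beta)=\frac{\alpha^{-s}}{n^2}\sum_{i\sim j}e^{-|p_i-p_j|^2/\alpha^2-|q_i-q_j|^2/\beta^2},\qquad U_\perp=\frac1{n^2}\sum_{i\sim j,\ i\ne j}\frac{|q_i-q_j|^2}{|x_i-x_j|^d},
\]
where the first sum includes $i=j$. Let $\sigma_k$ be the part of $\mu_t^{(n)}$ carried by group $k$. By Fourier inversion, $F$ is a positive multiple of
\[
\beta^2\sum_k\int e^{-(\alpha^2|\xi|^2+\beta^2|\zeta|^2)/4}\,|\widehat\sigma_k(\xi,\zeta)|^2\,d\xi\,d\zeta,
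\]
so it is nonincreasing in $\alpha$. Thus $f(r)=F(r,r)$ satisfies
\[
f'(r)\le\partial_\beta F(r,r)=\frac{2r^{-d-1}}{n^2}\sum_{i\sim j}|q_i-q_j|^2e^{-|x_i-x_j|^2/r^2}.
\]
Integrating gives $f(1)\le f(r)+CU_\perp$ for $r\le1$. Separating the terms with $i=j$, we also have $\int_{n^{-1/s}}^1f(r)\,dr/r\le C(U+1)$. Together these give
\begin{equation}\label{eq:f}
f(1)\le CU_\perp+\frac{C(U+1)}{\log n}.
\end{equation}

\emph{Step IV. The groups stay thin and escape.} Take $0<\lambda\le1$ with $4\lambda\le\min_{k\ne l}|c_k-c_l|$. The constants below do not depend on $\lambda$. Let $[t_0,\tau]\subset[0,\tau]$ be the largest interval ending at $\tau$ on which $\omega=\max_i|w_i|\le\lambda$. For $z\in\mathbb Z^s$, let $\pi_z$ be the fraction of particles with $p_i\in z+[0,1)^s$, and put $S=\sum_z\pi_z^2$.

On $[t_0,\tau]$, Cauchy--Schwarz over the $J$ groups gives $S\le Cf(1)$. Moreover,
\[
\dot w_i=\frac1n\sum_{j\sim i,\ j\ne i}\frac{w_i-w_j}{|x_i-x_j|^d}+h_i,\qquad|h_i|\le\frac Cn\sum_j(1+|p_i-p_j|)^{-d},
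\]
where $h_i$ comes from the other groups. The sequence $(1+|z|)^{-d}$ is summable over $\mathbb Z^s$. So $\max_i|h_i|\le C\sqrt S$ and $\frac1n\sum_i|h_i|\le CS$. It follows that
\[
\frac d{dt}\,\frac1n\sum_i|w_i|^2\ge U_\perp-C\lambda S.
\]
Since $w(\tau)=0$, we obtain $\int_{t_0}^\tau U_\perp\le C\lambda\int_{t_0}^\tau S$. By \eqref{eq:intU} and \eqref{eq:f},
\[
\int_{t_0}^\tau S\,dt\le C\lambda\int_{t_0}^\tau S\,dt+o(1).
\]
Fix $\lambda$ so small that $C\lambda\le1/2$. Then $\int_{t_0}^\tau S\,dt\to0$.

At an index maximizing $|w_i|$, we have $w_i\cdot(w_i-w_j)\ge0$ for all $j$. Hence $\dot\omega\ge-C\sqrt S$ almost everywhere, and $\omega(t_0)\le C\int_{t_0}^\tau\sqrt S\,dt\to0$. If $t_0>0$ then $\omega(t_0)=\lambda$, so $t_0=0$ for large $n$. We conclude that
\[
\mathcal W_2(\mu_0^{(n)},\nu)\to0,\qquad\int_0^\tau S\,dt\to0.
\]

\emph{Step V. The new point does not move.} Any ball of radius $L\ge1$ has $\mu_t^{(n)}$-mass at most $C_L\sqrt S$. Splitting $K$ at the radii $1/L$ and $L$, and using the density bound on $\rho_t$,
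\[
\int|K*\mu_t^{(n)}|\,d\rho_t\le C/L+C_L\sqrt S.
\]
So the expected distance that $y$ travels while free tends to $0$. The probability of capture inside $\{|x|\le L\}$ is at most $C\int_0^\tau\mu_t^{(n)}(\{|x|\le L\})\,dt$, which also tends to $0$. The starting points $y_\tau=m_n+e^T(Y_T-m_n)$ are tight. Hence the total probability of capture tends to $0$, and $y_0-y_\tau\to0$ in probability.

Now let $\nu\to\mu_0$ in $\mathcal W_2$ and take a diagonal sequence. Then $\mathcal W_2(\mu_0^{(n)},\mu_0)\to0$, and $y_0^{(n)}$ converges in law to $m+e^T(Y_T-m)$. In the original time variable, $\E Y_t=m$, and symmetrization gives
\[
\frac d{dt}\big(e^{2t}\,\E|Y_t-m|^2\big)=e^{2t}\,\E|Y_t-Y_t'|^{-s}>0.
\]
The limit thus has a strictly larger variance than $\mu_0$.
\end{proof}

\end{document}
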